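# ASYMPTOTIC STRICT FEASIBILITY OF PSEUDOMONOTONE VARIATIONAL INEQUALITIES IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider variational inequalities with upper hemicontinuous pseudomonotone mappings whose values are nonempty, convex and weak\* compact. On every nonempty closed convex subset of every Banach space, the solution set is nonempty and weakly compact exactly when an asymptotic form of strict feasibility holds. This extends a theorem of He and Ng, removing its assumptions of finite dimension, stable pseudomonotonicity and nonempty interior of the polar cone. If the space is reflexive and the barrier cone has interior points, the asymptotic condition is equivalent to ordinary strict feasibility.

2020 *Mathematics subject classification*: primary 90C33, 49J40; secondary 47H05.

*Keywords and phrases*: variational inequality, complementarity problem, pseudomonotone mapping, strict feasibility, barrier cone, weak compactness.

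## 1. Introduction and preliminaries

In what follows $X$ is a real Banach space with dual $X^*$, and $K\subset X$ is nonempty, closed and convex. The set-valued mapping $F$ from $K$ into $X^*$ always has nonempty weak\* compact convex values. It is also assumed to be *upper hemicontinuous*, that is, upper semicontinuous on each segment of $K$ for the weak\* topology. The problem GVIP$(F,K)$ asks for $x\in K$ and $x^*\in F(x)$ with

$$\langle x^*,y-x\rangle\ge 0\quad\text{for all } y\in K. \tag{1}$$

We write $S$ for the set of such points $x$. When $K$ is a cone, with positive polar $K^+$, this is the complementarity problem GCP$(F,K)$, in which (1) reads $x^*\in K^+$ and $\langle x^*,x\rangle=0$.

The mapping $F$ is *pseudomonotone* if $\langle x^*,y-x\rangle\ge0$ implies $\langle y^*,y-x\rangle\ge0$ whenever $x,y\in K$, $x^*\in F(x)$ and $y^*\in F(y)$. It is *quasimonotone* if this conclusion is required only when $\langle x^*,y-x\rangle>0$. For a convex set $C$, let $\sigma_C(u)=\sup_{y\in C}\langle u,y\rangle$, and let $N_C(x)$ be the normal cone at $x\in C$. The *barrier cone* is $\operatorname{barr}(K)=\{u\in X^*\mid\sigma_K(u)<\infty\}$, and GVIP$(F,K)$ is *strictly feasible* if $F(K)\cap\operatorname{int}(-\operatorname{barr}(K))\ne\emptyset$. A closed convex set is *boundedly weakly compact* if it meets each closed ball in a weakly compact set. In a reflexive space this is automatic.

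Extending a result of McLinden [14] on maximal monotone mappings, He and Ng [11, Theorem 2.3] proved that strict feasibility holds if and only if $S$ is nonempty and bounded. They assume that $X=\mathbb R^n$, that $K^+=\{u\mid\langle u,y\rangle\ge0\text{ for all }y\in K\}$ has interior points, and that $F$ and all $F-u_m$ are pseudomonotone for some sequence $u_m\in\operatorname{int}(K^+)$ decreasing to zero. In $\mathbb R^n$ the assumption on $F-u_m$ can be removed if $F$ is continuous [6, Section 2.4] or upper semicontinuous [16]. Versions in reflexive spaces, with stable forms of generalized monotonicity, appear in [9, 10]. The sufficiency of strict feasibility is extended to vector equilibrium problems in [12]. For characterizations by coercivity conditions, see [3, 4].

An equivalence of this kind requires $\operatorname{barr}(K)$ to have interior points, since otherwise no problem on $K$ is strictly feasible. This excludes every set containing a line, as well as the positive cones of $\ell^p$ and $L^p(0,1)$ for $1<p<\infty$. Replacing the interior by the quasi-interior does not help (Example 1).

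To find a substitute, observe that if $x^*\in F(x)\cap\operatorname{int}(-\operatorname{barr}(K))$, then for every $u\in X^*$ the functional $u-tx^*$ is bounded above on $K$ for large $t$. We ask for a prescribed bound of this type, but only on weakly compact subsets of $K$, and we allow $x$ to vary.

**DEFINITION.** Let $B\subset X$ be nonempty, bounded, closed and convex. We call GVIP$(F,K)$ *asymptotically strictly feasible with respect to $B$* if, for every $u\in X^*$, every $\varepsilon>0$ and every nonempty weakly compact $Q\subset K$, there are $x\in K$, $x^*\in F(x)$ and $t>0$ such that $\operatorname{dist}(x,B)\le\varepsilon$ and

$$\langle u,y\rangle\le\sigma_B(u)+\varepsilon+t\langle x^*,y-x\rangle\quad\text{for all }y\in Q. \tag{2}$$

The problem is *asymptotically strictly feasible* if this holds for some weakly compact $B$.

Like strict feasibility, (2) involves a single value of $F$, and no convex combinations of values at different points. The main result of Section 2 is as follows.

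**THEOREM 2.3.** *Let $F$ be pseudomonotone on a nonempty closed convex subset $K$ of a Banach space. Then* GVIP$(F,K)$ *is asymptotically strictly feasible if and only if its solution set is nonempty and weakly compact.*

We also show that $S$ is then the smallest admissible set $B$. For boundedly weakly compact $K$, Theorem 2.4 expresses the condition through norm convergent sequences and admits certain quasimonotone mappings. It contains [11, Theorem 2.3], with no assumption on $F-u_m$. Corollary 2.5 states the criterion for an arbitrary closed convex cone in a reflexive space. To our knowledge, no earlier extension of the theorem of He and Ng covers arbitrary closed convex sets.

We use two approximation theorems, both of which can be found in [15]. By the Bishop–Phelps theorem, the functionals attaining their supremum on a given nonempty bounded closed convex set are norm dense in $X^*$. By the Brøndsted–Rockafellar theorem, if $g$ is proper, convex and lower semicontinuous, $r,\rho>0$, and $x_0$ minimizes $g-u$ to within $r$, then there are $x$ and $v\in\partial g(x)$ with $\|x-x_0\|\le\rho$ and $\|v-u\|\le r/\rho$.

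It is convenient to work with the function

$$f(x,y)=\max\{\langle x^*,y-x\rangle\mid x^*\in F(x)\},\qquad x\in K,\ y\in X.$$

Since $F(x)$ is norm bounded, $f(x,\cdot)$ is convex and continuous, hence weakly lower semicontinuous. Its subdifferential at $x$ is $F(x)$. For convex $C\subset K$ and $x\in C$, the subdifferential sum rule therefore gives

$$F(x)+N_C(x)=\{v\in X^*\mid\langle v,y-x\rangle\le f(x,y)\text{ for all }y\in C\}. \tag{3}$$

Put

$$S(C)=\{x\in C\mid f(x,y)\ge0\text{ for all }y\in C\},$$

$$M(C)=\{x\in C\mid f(y,x)\le0\text{ for all }y\in C\}.$$

By (3), $S(C)$ is the solution set of GVIP$(F,C)$. The set $M(C)$ of *Minty solutions* is convex, and it is closed if $C$ is. We abbreviate $M(K)$ to $M$. Pseudomonotonicity means that $f(x,y)\ge0$ implies $f(y,x)\le0$. Quasimonotonicity means that $f(x,y)>0$ implies $f(y,x)\le0$.

The next lemma is known. Part (i) is Minty's lemma, and part (ii), with its proof, is due to Aussel and Hadjisavvas [1].

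**LEMMA 1.1.** *Let $C\subset K$ be nonempty and convex.*

(i) *$M(C)\subset S(C)$, with equality if $F$ is pseudomonotone.*

(ii) *If $F$ is quasimonotone and $C$ is weakly compact, then $S(C)\neq\emptyset$.*

PROOF. Suppose that $x\in C$ and $f(z,x)\le0$ for all $z\in C$ near $x$. We show that $x\in S(C)$. Let $y\in C$ and $z_s=x+s(y-x)$. For small $s>0$, the set $F(z_s)$ misses the weak\* open half-space $\{v\mid\langle v,y-x\rangle<0\}$. By upper hemicontinuity, this half-space cannot contain $F(x)$. Hence $f(x,y)\ge0$, as required. This proves the inclusion in (i). The reverse inclusion is immediate when $F$ is pseudomonotone.

For (ii), consider the weakly compact sets $L(y)=\{x\in C\mid f(y,x)\le0\}$, $y\in C$. If $\operatorname{conv}\{y_1,\dots,y_k\}\subset\bigcup_iL(y_i)$ for all finite families in $C$, then Fan's lemma [7] shows that all the sets $L(y)$ have a common point. This point lies in $M(C)\subset S(C)$. Otherwise there are $y_1,\dots,y_k\in C$ and $x\in\operatorname{conv}\{y_1,\dots,y_k\}$ with $f(y_i,x)>0$ for all $i$. For $z\in C$ near $x$ we then have $f(y_i,z)>0$, so $f(z,y_i)\le0$ for all $i$. By convexity $f(z,x)\le0$, and the first paragraph gives $x\in S(C)$. □

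## 2. Main results

We begin by solving the problem on a hyperplane section of a ball centred at a Minty solution. Adding a linear constraint and examining its multiplier is a classical device in complementarity theory (see [5]). Here there are two multipliers, and the Minty solution bounds their ratio.

**LEMMA 2.1.** *Let $F$ be quasimonotone and let $C\subset K$ be closed, convex and boundedly weakly compact. Let $x_0\in M(C)$, $u\in X^*$ and $r,\delta>0$, and suppose that $\langle u,z-x_0\rangle<r$ for all $z\in S(C)$. Then there are $x\in C$, $t>0$ and $v\in tF(x)+N_C(x)$ such that*

$$\|x-x_0\|\le\delta,\qquad\langle u,x-x_0\rangle\le r,\qquad\|v-u\|\le3r/\delta.$$

PROOF. Let $C_\delta=\{y\in C\mid\|y-x_0\|\le\delta\}$. Suppose first that $\langle u,y-x_0\rangle\le r$ for all $y\in C_\delta$. Apply the Brøndsted–Rockafellar theorem to the indicator function of $C_\delta$, with $\rho=\delta/2$. It yields $x\in C_\delta$ with $\|x-x_0\|\le\delta/2$ and $n\in N_{C_\delta}(x)=N_C(x)$ with $\|n-u\|\le2r/\delta$. Take $v=tx^*+n$, where $x^*\in F(x)$ and $t>0$ satisfies $t\|x^*\|\le r/\delta$.

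In the remaining case some $w\in C_\delta$ satisfies $\langle u,w-x_0\rangle>r$. Moving $w$ slightly towards $x_0$, we may assume that $\|w-x_0\|<\delta$. The weakly compact convex set

$$H=\{y\in C_\delta\mid\langle u,y-x_0\rangle=r\}$$

contains a point $w_0$ of the segment $[x_0,w]$, and $\|w_0-x_0\|<\delta$. By Lemma 1.1 there is $x\in S(H)$. Consequently the convex set

$$\{(a,b,c)\in\mathbb R^3\mid a\ge f(x,y),\ b\ge\|y-x_0\|-\delta,\ c=\langle u,y-x\rangle\text{ for some }y\in C\}$$

is disjoint from $\{(a,b,0)\mid a<0,\ b<0\}$. Separating these sets, we obtain $\alpha,\mu\ge0$ and $\lambda\in\mathbb R$, not all zero, such that

$$\alpha f(x,y)+\mu(\|y-x_0\|-\delta)\ge\lambda\langle u,y-x\rangle\quad\text{for all }y\in C. \tag{4}$$

If $\alpha=0$, then $y=w_0$ gives $\mu=0$, after which $y=x_0$ and $y=w$ give $\lambda=0$. This is impossible, so we may take $\alpha=1$.

Since $x_0\in M(C)$, we have $f(x,x_0)\le0$. Putting $y=x_0$ in (4) therefore gives

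$$\lambda r\ge\mu\delta. \tag{5}$$

If $\lambda=0$, then $\mu=0$ and (4) says that $x\in S(C)$. This contradicts $\langle u,x-x_0\rangle=r$. Hence $\lambda>0$.

Finally, $\|y-x_0\|-\delta\le\|y-x\|$, so (4) implies

$$f(x,y)+\mu\|y-x\|\ge\lambda\langle u,y-x\rangle\quad\text{for all }y\in C.$$

By the sum rule, $\lambda u-\mu j\in F(x)+N_C(x)$ for some $j\in X^*$ with $\|j\|\le1$. Set $t=1/\lambda$ and $v=u-(\mu/\lambda)j$. Then $v\in tF(x)+N_C(x)$, and $\|v-u\|\le r/\delta$ by (5). □

For a general $K$ the lemma can be applied only on subsets $C$, and restricting the problem to $C$ may create new solutions. We deal with these by changing the functional $u$.

**PROPOSITION 2.2.** *Let $F$ be pseudomonotone, $x_0\in S$ and $u\in N_S(x_0)$. For every $\varepsilon>0$ and every weakly compact $Q\subset K$ there are $x\in K$, $x^*\in F(x)$ and $t>0$ such that $\|x-x_0\|\le\varepsilon$ and*

$$\langle u,y-x_0\rangle\le\varepsilon+t\langle x^*,y-x\rangle\quad\text{for all }y\in Q.$$

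PROOF. After a translation, $x_0=0$. The closed convex hull of a weakly compact set is weakly compact (Krein's theorem), so we may assume that $Q$ is convex and contains $0$. Let $R=\sup_{y\in Q}\|y\|$, and choose $r>0$ with

$$2r+3r(R+\varepsilon)/\varepsilon\le\varepsilon. \tag{6}$$

The weakly compact set $D=\{y\in Q\mid\langle u,y\rangle\ge r\}$ is disjoint from $S=M$. It is therefore covered by finitely many weakly open sets $\{z\mid f(y_i,z)>0\}$, with $y_1,\dots,y_k\in K$. Put

$$C=\operatorname{conv}(Q\cup\{y_1,\dots,y_k\}),\qquad Z=S(C)=M(C).$$

Both sets are convex and weakly compact. Moreover $0\in Z$ and $Z\cap D=\emptyset$. Sion's minimax theorem [17], applied on the weakly compact convex set $Z\times Q$, gives

$$\begin{aligned}
\inf_{p\in X^*}\big(\sigma_Z(p)+\sigma_Q(u-p)\big)
&=\inf_{p\in X^*}\ \max_{(z,y)\in Z\times Q}\big(\langle u,y\rangle+\langle p,z-y\rangle\big)\\
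&=\max_{y\in Z\cap Q}\langle u,y\rangle<r.
\end{aligned}$$

Both support functions are nonnegative, because $0\in Z\cap Q$. Hence some $p\in X^*$ satisfies $\sigma_Z(p)<r$ and $\sigma_Q(u-p)<r$.

Apply Lemma 2.1 on $C$ to the functional $p$, with $\delta=\varepsilon$. We obtain $x\in C$, $x^*\in F(x)$, $t>0$ and $v\in tx^*+N_C(x)$ such that $\|x\|\le\varepsilon$, $\langle p,x\rangle\le r$ and $\|v-p\|\le3r/\varepsilon$. For $y\in Q$ it follows that

$$\begin{aligned}
t\langle x^*,y-x\rangle\ge\langle v,y-x\rangle
&\ge\langle p,y\rangle-\langle p,x\rangle-3r(R+\varepsilon)/\varepsilon\\
&\ge\langle u,y\rangle-2r-3r(R+\varepsilon)/\varepsilon.
\end{aligned}$$

By (6), the last expression is at least $\langle u,y\rangle-\varepsilon$. □

Proposition 2.2 approximates normals to $S$ using multiples of values of $F$ at nearby points. For subdifferentials of convex functions, descriptions of this type are due to Cabot and Thibault [2]; see also [8].

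**THEOREM 2.3.** *Let $F$ be pseudomonotone on a nonempty closed convex subset $K$ of a Banach space $X$, and let $B\subset X$ be nonempty, bounded, closed and convex.*

(i) *If $\emptyset\ne S\subset B$, then* GVIP$(F,K)$ *is asymptotically strictly feasible with respect to $B$.*

(ii) *If* GVIP$(F,K)$ *is asymptotically strictly feasible with respect to $B$, then $S\subset B$. If in addition $B$ is weakly compact, then $S\ne\emptyset$.*

*In particular,* GVIP$(F,K)$ *is asymptotically strictly feasible if and only if its solution set is nonempty and weakly compact.*

PROOF. By Lemma 1.1, $S=M$ is closed and convex. The last assertion thus follows from (ii) and from (i) with $B=S$.

(i) Let $u$, $\varepsilon$ and $Q$ be given. Since $S$ and $Q$ are bounded, the Bishop–Phelps theorem provides $x_0\in S$ and $u'\in N_S(x_0)$ such that $\|u-u'\|\,\|y-z\|\le\varepsilon/2$ for all $y\in Q$ and $z\in S$. Let $x$, $x^*$ and $t$ be given by Proposition 2.2 for $u'$, $\varepsilon/2$ and $Q$. Then $\operatorname{dist}(x,B)\le\varepsilon$, and for $y\in Q$,

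$$\langle u,y\rangle\le\langle u,x_0\rangle+\langle u',y-x_0\rangle+\varepsilon/2\le\sigma_B(u)+\varepsilon+t\langle x^*,y-x\rangle.$$

(ii) Let $z\in S=M$ and take $Q=\{z\}$ in (2). Since $\langle x^*,z-x\rangle\le0$, we get $\langle u,z\rangle\le\sigma_B(u)+\varepsilon$ for all $u$ and $\varepsilon$. Hence $z\in B$.

Now let $B$ be weakly compact, and suppose that $S=M=\emptyset$. By weak compactness of $B\cap K$, there are $y_1,\dots,y_k\in K$, with $k\ge1$, such that the closed convex set

$$Z=\{z\in K\mid f(y_i,z)\le0\text{ for }i=1,\dots,k\}$$

is disjoint from $B$. Let $Q=\operatorname{conv}\{y_1,\dots,y_k\}$. Then $Z$ contains $M(Q)$, which is nonempty by Lemma 1.1. Strong separation gives $u\in X^*$ and $\gamma>0$ with

$$\langle u,z\rangle\ge\sigma_B(u)+\gamma\quad\text{for all }z\in Z. \tag{7}$$

Choose $\varepsilon>0$ with $\varepsilon(1+\|u\|)<\gamma$, and let $x$, $x^*$ and $t$ be as in the definition for $u$, $\varepsilon$ and $Q$. The affine function

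$$h(y)=\sigma_B(u)+\varepsilon(1+\|u\|)+t\langle x^*,y-x\rangle-\langle u,y\rangle$$

is nonnegative on $Q$ by (2). It is nonnegative at $x$ because $\operatorname{dist}(x,B)\le\varepsilon$. Thus $h\ge0$ on the polytope $C=\operatorname{conv}(Q\cup\{x\})$.

By Lemma 1.1 there is $z\in M(C)$. This point lies in $Z$ and satisfies $\langle x^*,z-x\rangle\le0$. By (7), $h(z)\le\varepsilon(1+\|u\|)-\gamma<0$, a contradiction. □

When $K$ is boundedly weakly compact, Lemma 2.1 applies to $K$ itself and the test sets $Q$ can be dispensed with.

**THEOREM 2.4.** *Let $K$ be boundedly weakly compact. Let $F$ be pseudomonotone or, more generally, quasimonotone with $S=M$. The following statements are equivalent.*

(a) *$S$ is nonempty and bounded.*

(b) *For some bounded $A\subset K$, the cone $\bigcup_{x\in A,\,t>0}(tF(x)+N_K(x))$ is norm dense in $X^*$.*

(c) *For every $u\in X^*$ there are $c\in\mathbb R$, a bounded sequence $\{x_m\}\subset K$, and sequences $x_m^*\in F(x_m)$, $t_m>0$ and $u_m\in X^*$ such that $\|u_m-u\|\to0$ and*

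$$\langle u_m,y\rangle\le c+t_m\langle x_m^*,y-x_m\rangle\quad\text{for all }y\in K,\ m\in\mathbb N. \tag{8}$$

*If $\operatorname{int}(\operatorname{barr}(K))\ne\emptyset$, they are also equivalent to*

(d) GVIP$(F,K)$ *is strictly feasible.*

PROOF. (a) ⇒ (b). Let $A=\{x\in K\mid\operatorname{dist}(x,S)\le1\}$ and $u\in X^*$. The set $S=M$ is weakly compact, so $u$ attains its maximum on it at some $x_0$. Lemma 2.1 applies with $C=K$, $\delta=1$ and every $r>0$. Hence $u$ lies in the closure of the cone in (b).

(b) ⇒ (c). Choose $x_m\in A$, $x_m^*\in F(x_m)$, $t_m>0$ and $u_m\in t_mx_m^*+N_K(x_m)$ with $u_m\to u$. Then (8) holds with $c=\sup_m\langle u_m,x_m\rangle<\infty$.

(c) ⇒ (a). For given $u$, inequality (8) shows that

$$z\in K,\ \langle u,z\rangle>c\quad\Longrightarrow\quad f(x_m,z)>0\text{ for all large }m. \tag{9}$$

Thus every $u\in X^*$ is bounded above on $M=S$, and $S$ is bounded by the uniform boundedness principle.

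For existence we use the standard truncation argument (compare [4, 11]). For large $k$, let $K_k=\{x\in K\mid\|x\|\le k\}$ and choose $z_k\in S(K_k)$ by Lemma 1.1. We claim that

$$y\in K,\ \|y\|<k,\ f(z_k,y)\le0\quad\Longrightarrow\quad z_k\in S. \tag{10}$$

Indeed, for $w\in K$ and small $s>0$ the point $y+s(w-y)$ lies in $K_k$. By convexity, $0\le f(z_k,y+s(w-y))\le sf(z_k,w)$.

Suppose that $S=\emptyset$. Taking $y=z_k$ in (10), we see that $\|z_k\|=k$ for all large $k$. By uniform boundedness, some $u\in X^*$ satisfies $\sup_k\langle u,z_k\rangle=\infty$. Take $c$ and $\{x_m\}$ from (c) for this $u$, and choose $k>\sup_m\|x_m\|$ with $\langle u,z_k\rangle>c$. By (9) and quasimonotonicity, $f(z_k,x_m)\le0$ for large $m$. Now (10) gives $z_k\in S$, a contradiction.

(b) ⇒ (d). By density, the nonempty open set $\operatorname{int}(-\operatorname{barr}(K))$ contains a point $tx^*+n$ with $t>0$, $x^*\in F(x)$ and $n\in N_K(x)$. Since $-n$ belongs to the convex cone $-\operatorname{barr}(K)$, both $tx^*$ and $x^*$ are interior points of that cone.

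(d) ⇒ (c). Let $x^*\in F(x)\cap\operatorname{int}(-\operatorname{barr}(K))$ and $u\in X^*$. For large $t$ we have $u-tx^*\in\operatorname{barr}(K)$, so (8) holds with constant sequences. □

Since $K^+\subset-\operatorname{barr}(K)$, the equivalence of (a) and (d) includes [11, Theorem 2.3]. The two counterexamples in [11] are consistent with it. In both, $F(0)=0$ and $\langle F(x),x\rangle<0$ for some $x\in K$, so $F$ is not pseudomonotone.

**COROLLARY 2.5.** *Let $K$ be a nonempty closed convex cone in a reflexive Banach space and let $F$ be pseudomonotone. Then* GCP$(F,K)$ *has a nonempty bounded solution set if and only if, for every $u\in X^*$, there are a bounded sequence $\{x_m\}\subset K$ and sequences $x_m^*\in F(x_m)$ and $t_m>0$ such that*

$$\operatorname{dist}(t_mx_m^*-u,K^+)\to0\quad\text{and}\quad\sup_m t_m\langle x_m^*,x_m\rangle<\infty.$$

PROOF. On a cone, (8) holds if and only if $t_mx_m^*-u_m\in K^+$ and $t_m\langle x_m^*,x_m\rangle\le c$ for all $m$. So the stated condition is (c) of Theorem 2.4. □

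The following examples show why an asymptotic condition is needed, and what the remaining hypotheses are for.

**EXAMPLE 1.** Let $K$ be the positive cone of $\ell^2$. For $x=(\xi_n)_{n\ge1}\in K$ put $F(x)=(\xi_{n+1}-\xi_{n-1})_{n\ge1}$, where $\xi_0=0$. This is the restriction of a bounded skew-symmetric operator, so it is monotone. If $F(x)\in K^+$, then $0\le\xi_n\le\xi_{n+2}$ for all $n$, which forces $x=0$. Hence $S=\{0\}$ and $F(K)\cap K^+=\{0\}$. So no condition that places a value of $F$ in $K^+\setminus\{0\}$ can be necessary for a nonempty bounded solution set. In particular, the distances in Corollary 2.5 cannot be required to vanish.

**EXAMPLE 2.** Let $K$ be the positive cone of $\ell^1$, and let $F$ have the constant value $(1/n)_{n\ge1}\in\ell^\infty$. Then $S=\{0\}$, so the problem is asymptotically strictly feasible by Theorem 2.3. It is not strictly feasible, although $\operatorname{int}(K^+)\ne\emptyset$. Thus, without bounded weak compactness, the asymptotic condition is needed even when the polar cone has interior points.

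**EXAMPLE 3.** Let $K$ be any closed convex set whose intersection $C$ with some closed ball is not weakly compact. By James's theorem [13], some $q\in X^*$ does not attain its infimum $\beta$ on $C$. Define

$$g(x)=\langle q,x\rangle+(\|q\|+2)\operatorname{dist}(x,C),$$

and let $F$ be the restriction of $\partial g$ to $K$. Since $g$ is convex and Lipschitz, $F$ is monotone and satisfies our standing assumptions. We have $g\ge\beta+2\operatorname{dist}(\cdot,C)$ and $\inf_Kg=\beta$. Hence $g$ has no minimizer on $K$, and $S=\emptyset$.

For $\|u\|\le1$, the function $g-u$ is bounded below on $K$, and the points minimizing it on $K$ to within $1$ lie in a bounded set independent of $u$. Apply the Brøndsted–Rockafellar theorem to the sum of $g$ and the indicator function of $K$, with $\rho=1$ and $r\to0$. This gives (b) of Theorem 2.4 for some bounded set $A$. It follows that the problem is asymptotically strictly feasible with respect to the closed convex hull of $A$.

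Thus weak compactness of $B$ cannot be omitted from the existence statement in Theorem 2.3. Moreover, (a) and (b) of Theorem 2.4 are equivalent for all monotone $F$ only when $K$ is boundedly weakly compact.

**EXAMPLE 4.** On $K=[0,\infty)$ the mappings $-(x-1)^2$ and $\sin^2x$ are quasimonotone. The first has $S=\{1\}$ and is not strictly feasible. The second is strictly feasible and has an unbounded solution set. So the condition $S=M$ cannot be deleted from Theorem 2.4.

This condition does admit mappings that are not pseudomonotone. On $K=\mathbb R^2_+$, let $F(x)=x-(1,1)$ for $x\ne0$, and let $F(0)$ be the segment joining $(-1,-1)$ and $(0,-1)$. Since $F$ is monotone away from the origin and $f(0,\cdot)\le0$ on $K$, it is quasimonotone. Also $S=M=\{(1,1)\}$. However, for $y=(1/2,0)$ we have $f(0,y)=0$ and $f(y,0)=1/4$.
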